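\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\LARGE\bf Mode selection in a generic undamped linear system with Duhem hysteresis of moderate stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how an undamped linear mechanical system with $n$ modes comes to rest when its only source of dissipation is one clockwise (CW) Duhem operator, such as Dahl friction. We assume a nondegenerate operator, rationally independent frequencies, generic modal compliances and an explicit bound on the stiffness of the hysteresis. We prove that almost every trajectory ends up vibrating in a single mode, with amplitude asymptotic to $L/t$ for an explicit constant $L$ attached to that mode. A mode is selected by a set of initial conditions of positive measure if and only if its compliance at the hysteretic element is less than $3/2$ times the smallest one. Neither the frequency condition nor the stiffness bound can be omitted.
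\end{abstract}

\section{Introduction}

Friction and plasticity remove energy from a structure through hysteresis, and the Duhem operator is one of the simplest models of this effect. For a class of Duhem operators $\Phi:u\mapsto y$ with clockwise (CW) input-output dynamics, Ouyang, Andrieu and Jayawardhana \cite{OAJ} constructed a storage function $H_\circlearrowright\ge0$ with
\begin{equation}\label{cw}
\frac{\mathrm d}{\mathrm dt}H_\circlearrowright(y(t),u(t))\le y(t)\dot u(t).
\end{equation}
Ouyang and Jayawardhana \cite{OJ} used such inequalities to prove that feedback loops of a linear plant and a Duhem operator converge to an invariant set. One of their motivating examples is an undamped mass and spring with friction. Its version with $n$ degrees of freedom is
\begin{equation}\label{loop}
\left.\begin{array}{rl}
\mathbf P:& M\ddot q+Kq=-by,\qquad u=b^Tq,\\[1mm]
\mathbf\Phi:& \dot y=f_1(y,u)\dot u_++f_2(y,u)\dot u_-,
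\end{array}\right\}
\end{equation}
where $M,K\in\R^{n\times n}$ are symmetric positive definite, $b\in\R^n$, $\dot u_+=\max\{0,\dot u\}$ and $\dot u_-=\min\{0,\dot u\}$.

At small amplitude $\Phi$ acts to first order as a spring, so no mode of \eqref{loop} is linearly damped. All modes lose energy through the same nonlinear element, and the loss of each depends on the motion of the others. This raises a question that \eqref{cw} does not answer: \emph{which modes are left at the end?}

The earlier results on free motion that are closest to \eqref{loop} concern one degree of freedom. Convergence to an equilibrium was studied for the Bouc--Wen oscillator in \cite{IMR}, and was recently proved for a class of Duhem oscillators, including undamped ones, by Milehins and Marghitu \cite{MM}. The decay of the Dahl oscillator is analyzed in \cite{Dahl,Rud}. For a beam with distributed hysteresis, the simulations in \cite{GC} show a power-law decay with a residual oscillation near the first natural frequency. The closest rigorous result for many modes that we know of is due to Ghisi, Gobbino and Haraux \cite{GGH}. They proved that a solution of $\ddot q+|\dot q|^2\dot q+Kq=0$ with finitely many excited modes of distinct frequencies asymptotically shares its energy \emph{equally} among these modes.

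In this paper, we show that \eqref{loop} does the opposite. Let $\rho$ be the slope of $\Phi$ at the origin. Let $\omega_j$ and $\varphi_j$ be the frequencies and the $M$-orthonormal modes of the pair $(M,K+\rho bb^T)$, and define the \emph{modal compliances}
\begin{equation}\label{cj}
c_j=\beta_j^2/\omega_j^2,\qquad \beta_j=b^T\varphi_j .
\end{equation}
Our main result, Theorem \ref{main}, assumes (A1)--(A4) of Section \ref{secduhem} for $\Phi$ and (P1)--(P3) of Section \ref{secloop} for the loop. Conditions (P1) and (P2) exclude a null set of frequencies and compliances. Condition (P3) bounds the stiffness of $\Phi$, and it holds whenever $\rho\,b^TK^{-1}b<3$. The theorem states that for almost every initial condition there is an index $k$ such that
\[
q(t)=\frac{L_k}{t}\sin(\omega_kt+\vartheta(t))\,\varphi_k+o(1/t),
\]
where $\vartheta$ varies slowly and $L_k$ is explicit. Thus the leading amplitude depends on the initial condition only through $k$. The possible outcomes are summarized in Table \ref{tab}.

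\begin{table}[h]
\caption{Long-time behaviour under (A1)--(A4) and (P1)--(P3)}\label{tab}
\centering
\begin{tabular}{|l|l|}\hline
Modes present at order $1/t$ & Set of initial conditions\\\hline
mode $k$ only, with $c_k<\frac32\min_jc_j$ & open and nonempty\\
mode $k$ only, with $c_k>\frac32\min_jc_j$ & measure zero\\
two or more modes & measure zero\\
none & the line of equilibria\\\hline
\end{tabular}
\end{table}

Competition between modes is classical for self-excited oscillators with cubic saturation \cite{vdP,Lamb}. As in \cite{GGH}, we pass to logarithmic time and obtain a gradient system by averaging. In those works the averaged equations are polynomial. Here the potential contains the third absolute moment of a sum of $n$ harmonic signals, and the main step is an inequality for this moment (Lemma \ref{key}) which makes every mixture of modes unstable. In addition, \eqref{loop} is not differentiable, its modal subspaces need not be invariant, and it has a line of equilibria along which the state can drift. These points are handled in Sections \ref{secloop} and \ref{secmain}. Section \ref{secdesign} gives a consequence for controller design and an example.

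\section{Preliminaries}

\subsection{Equidistribution}
We write $\T^n=(\R/2\pi\mathbb Z)^n$, and $\E$ denotes the mean over $\theta\in\T^n$. Let $\omega\in\R^n$ have rationally independent entries. By the Kronecker--Weyl theorem, $T^{-1}\int_0^T\chi(\theta+\omega t)\dd t\to\E\chi$ for every Riemann integrable $\chi$. The convergence is uniform in $\theta$ and over compact families of continuous functions. An integration by parts gives
\begin{equation}\label{weyl}
\lim_{\tau_0\to\infty}\ \sup_{0\le s\le1}\Big|\int_{\tau_0}^{\tau_0+s}\big(\chi(\omega e^\tau)-\E\chi\big)\dd\tau\Big|=0 .
\end{equation}

\subsection{Moments of a sum of harmonic signals}
For $a\in\R^n$ let $S=\sum_ja_j\cos\theta_j$ and
\[
m(a)=\E|S|,\qquad m_j(a)=\E\big[\sin^2\theta_j\,|S|\big],\qquad \Psi(a)=\E|S|^3 .
\]
These functions are even in each $a_j$ and homogeneous of degrees $1$, $1$ and $3$. They are positive and $C^1$ for $a\ne0$, because then $S\ne0$ almost everywhere. We write $\partial_j=\partial/\partial a_j$.

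\begin{lemma}\label{mom}
For $a\in[0,\infty)^n\setminus\{0\}$,
\[
\partial_j\Psi=6a_jm_j,\qquad \Psi=2\sum_ja_j^2m_j,\qquad \frac m3\le m_j\le\frac m2,\qquad \Psi\le\frac23\Big(\sum_ja_j\Big)^2m .
\]
\end{lemma}

\begin{IEEEproof}
Integrating $\partial_j\Psi=3\E[\cos\theta_j\,S|S|]$ by parts in $\theta_j$ gives the first identity, and Euler's relation gives the second.

If $a_j=0$ then $m_j=m/2$. For the bounds on $m_j$ we may therefore take $j=1$ and $a_1=1$. Put $R=S-a_1\cos\theta_1$ and $h(x)=\E[\sin^2\theta_1|\cos\theta_1+x|]$, so that $m_1=a_1\E h(R/a_1)$. We have
\[
h''(x)=\tfrac2\pi(1-x^2)_+^{1/2},\qquad h(x)-xh'(x)=\tfrac2{3\pi}(1-x^2)_+^{3/2}.
\]
With $g=(1-R^2)_+^{1/2}$, and after an integration by parts in $\theta_l$, this gives
\begin{equation}\label{dm}
\partial_1m_1=\tfrac2{3\pi}\E g^3,\qquad \partial_lm_1=\tfrac2\pi a_l\,\E[g\sin^2\theta_l]\quad(l\ne1).
\end{equation}
These derivatives are nonnegative, so $0\le\partial_1m_1\le m_1$ by Euler's relation. An integration by parts in $\theta_1$ gives $m-2m_1=\E[\cos2\theta_1\,|S|]=\partial_1m_1$. Hence $2m_1\le m\le3m_1$.

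Finally, $S$ is the real part of the rotation invariant variable $\Sigma=\sum_ja_je^{\ii\theta_j}$. Thus $\Psi=\frac4{3\pi}\E|\Sigma|^3$ and $m=\frac2\pi\E|\Sigma|$, and the last inequality follows from $|\Sigma|\le\sum_ja_j$.
\end{IEEEproof}

The number $m_j$ will be proportional to the damping rate of mode $j$. The next lemma says that when the stronger of two modes grows, the damping of the weaker one increases by a larger factor than its own.

\begin{lemma}\label{key}
Let $a\in[0,\infty)^n$, $j\neq1$ and $a_1\ge a_j>0$. Then $m_1\,\partial_1m_j>m_j\,\partial_1m_1$.
\end{lemma}

\begin{IEEEproof}
By homogeneity let $a_1=1$ and $a_j=d\in(0,1]$. Put $\nu=\min\{3/2,1/d\}$. Since $\Psi$ is convex and symmetric, $\partial_j\Psi\le\partial_1\Psi$, that is, $d\,m_j\le m_1$. Together with Lemma \ref{mom} this gives $m_j\le\nu m_1$. As $\partial_1m_1\ge0$, it suffices to prove that $\partial_1m_j>\nu\,\partial_1m_1$.

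The symmetry of the Hessian of $\Psi$ gives $\partial_1m_j=\partial_jm_1/d$. By \eqref{dm}, we have to show that $\E[g(3\sin^2\theta_j-\nu g^2)]>0$. We condition on $x_0=\sum_{l\ne1,j}a_l\cos\theta_l$. If $|x_0|\ge1+d$ then $g=0$, and the event $|x_0|<1+d$ has positive probability. By symmetry it is enough to prove, for $0\le x_0<1+d$, that
\begin{equation}\label{ell}
\mathcal I:=\int_{-1}^1\frac{g(x)\big(3(1-x^2)-\nu g(x)^2\big)}{\sqrt{1-x^2}}\dd x>0,\qquad g(x)=\big(1-(x_0-dx)^2\big)_+^{1/2}.
\end{equation}

Consider first $x_0\le1-d$. Then $g$ is concave on $[-1,1]$, so its even part is nonincreasing in $|x|$. The function $1-2x^2$ is also decreasing in $|x|$, and it has mean zero for the weight $(1-x^2)^{-1/2}$. Chebyshev's integral inequality gives $\int g\,(1-2x^2)(1-x^2)^{-1/2}\dd x\ge0$. Therefore
\[
\mathcal I\ge\frac32\int_{-1}^1\frac{g-g^3}{\sqrt{1-x^2}}\dd x>0 .
\]

Now let $x_0=1+d-2d\ell$ with $0<\ell\le1$. We substitute $x=1-2\ell s$ and put $P_1=1-d\ell(1-s)$, $P_2=1-\ell s$. Then $1-x^2=4\ell sP_2$, while $g^2=4d\ell(1-s)P_1$ for $0\le s\le1$ and $g=0$ for $s>1$. Hence $\mathcal I=8\ell^2\sqrt d\,\mathcal J(\ell)$, where
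\[
\mathcal J(\ell)=\int_0^1\sqrt{\frac{1-s}{s}}\,\Big(3s\sqrt{P_1P_2}-\nu d(1-s)P_1^{3/2}P_2^{-1/2}\Big)\dd s .
\]
Both $P_1$ and $P_2$ are affine in $\ell$. As functions of $(P_1,P_2)\in(0,\infty)^2$, $\sqrt{P_1P_2}$ is concave and $P_2(P_1/P_2)^{3/2}$ is convex. Thus $\mathcal J$ is concave on $[0,1]$. We have $\mathcal J(0)=\frac{3\pi}8(1-\nu d)\ge0$, and $\mathcal J(1)>0$ by the first case. So $\mathcal J>0$ on $(0,1]$, which proves \eqref{ell}.
\end{IEEEproof}

\subsection{The amplitude equation}
Given $\lambda_1,\dots,\lambda_n>0$, consider on $[0,\infty)^n$ the system
\begin{equation}\label{amp}
a_j'=a_j\big(1-\lambda_jm_j(a)\big),\qquad j=1,\dots,n .
\end{equation}
By Lemma \ref{mom} it can be written as $a_j'=-\lambda_j\partial_j\mathcal E$, with $\mathcal E=\Psi/6-\sum_ja_j^2/(2\lambda_j)$. Hence $\mathcal E$ decreases strictly along nonconstant solutions. The set of equilibria is compact, since $m_j\ge m/3$.

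\begin{proposition}\label{equil}
Let $a\ne0$ be an equilibrium of \eqref{amp} and let $I=\{j:a_j>0\}$.
\begin{enumerate}
\item If $|I|\ge2$, the $I\times I$ block of the Jacobian at $a$ has a positive and a negative eigenvalue.
\item If $I=\{k\}$, then $a_k=3\pi/(2\lambda_k)$ and $m(a)=3/\lambda_k$. The Jacobian is diagonal, with entry $-1$ in position $k$ and $1-3\lambda_j/(2\lambda_k)$ in position $j\ne k$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) The block is $-\operatorname{diag}(\lambda_j)B$, where $B_{jl}=a_j\partial_lm_j$ for $j,l\in I$. The matrix $B$ is symmetric, because its off-diagonal entries are those of the Hessian of $\Psi/6$. It therefore suffices to show that $B$ is indefinite. Euler's relation gives $(Ba)_j=a_jm_j$, so $a^TBa=\sum_ja_j^2m_j>0$. Relabel so that $a_1$ is the largest entry. By symmetry of $B$ and Lemma \ref{key},
\[
(Ba)_1=\sum_ja_j^2\,\partial_1m_j>\frac{\partial_1m_1}{m_1}\sum_ja_j^2m_j=\frac{B_{11}\,a^TBa}{(Ba)_1}.
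\]
The Cauchy--Schwarz inequality excludes this for a positive semidefinite matrix.

2) Here $m=2a_k/\pi$, $m_k=2a_k/(3\pi)$ and $m_j=a_k/\pi$ for $j\neq k$. Moreover $\partial_jm_k=0$ for $j\ne k$ by evenness. The assertions follow.
\end{IEEEproof}

\begin{definition}\label{reg}
A vector $\lambda\in(0,\infty)^n$ is \emph{regular} if $\lambda_k\ne\frac32\min_j\lambda_j$ for all $k$ and, for every nonempty $I\subset\{1,\dots,n\}$, the point $(1/\lambda_j)_{j\in I}$ is a regular value of the map $a\mapsto(m_j(a))_{j\in I}$ on $(0,\infty)^I$. Here $a_j=0$ for $j\notin I$.
\end{definition}

Regularity depends only on the ratios of the $\lambda_j$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, almost every $\lambda$ is regular. By Proposition \ref{equil}, the condition on regular values is automatic for $|I|\le2$. For regular $\lambda$, the equilibria with a given support are isolated from each other, so \eqref{amp} has at most countably many equilibria.

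\section{Duhem hysteresis operator}\label{secduhem}

Let $f_1,f_2:\R^2\to\R$ be $C^1$. Let $J$ be either $\R$ or an interval $[-F_c,F_c]$, $F_c>0$, which is invariant under $\Phi$ for every input. Let the anhysteresis function $f_{an}:\R\to J$ be $C^1$ and nondecreasing, with $f_{an}(0)=0$. We write $\gamma=y-f_{an}(u)$ and $f^*=\max\{f_1,f_2\}$. The following is assumed on $J\times\R$ throughout the paper.
\begin{itemize}
\item[(A1)] $0\le f_1,f_2\le C(u)(1+|y|)$ for some continuous function $C$.
\item[(A2)] $\sgn(f_2-f_1)=\sgn\gamma$.
\item[(A3)] $f^*\ge f_{an}'(u)+\epsilon$ for some constant $\epsilon>0$.
\item[(A4)] $\alpha:=\frac12\partial_y(f_2-f_1)(0,0)>0$.
\end{itemize}
Conditions (A2) and (A3) are a variant of the CW hypotheses in \cite{OAJ,OJ}, and (A4) says that the sign change in (A2) is transversal at the origin. We put
\[
\rho=f_1(0,0)=f_2(0,0),\qquad\sigma=f_{an}'(0),\qquad\delta=\rho-\sigma>0 .
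\]

We recall the storage function of \cite{OAJ}. The traversing function $s\mapsto\omega_\Phi(s,y,u)$ takes the value $y$ at $s=u$, and has slope $f_1(\omega_\Phi,s)$ for $s>u$ and $f_2(\omega_\Phi,s)$ for $s<u$. We follow it to the left if $\gamma>0$ and to the right if $\gamma<0$. Its slope is then $f^*$, so by (A3) it meets $f_{an}$ transversally, without leaving $J$, at a first point $\Lambda$ with $|u-\Lambda|\le|\gamma|/\epsilon$. With $\Lambda=u$ for $\gamma=0$, the storage function is
\[
H_\circlearrowright(y,u)=\int_0^uf_{an}(s)\dd s+N(y,u),\qquad N(y,u)=\int_\Lambda^u\big(\omega_\Phi(s,y,u)-f_{an}(s)\big)\dd s\ge0 .
\]
We need the case of equality in \eqref{cw}, so we include the proof.

\begin{lemma}\label{stor}
The function $N$ is $C^1$, with $\sgn\partial_yN=\sgn\gamma$ and $\partial_uN+f^*\partial_yN=\gamma$. Inequality \eqref{cw} holds, with equality exactly when $\gamma\dot u\le0$. If $J=\R$, then $N\to\infty$ as $|y|\to\infty$, uniformly for bounded $u$.
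\end{lemma}

\begin{IEEEproof}
For $\gamma\ne0$, $\Lambda$ is $C^1$ by transversality and $\partial_yN=\int_\Lambda^u\partial_y\omega_\Phi\dd s$, where $\partial_y\omega_\Phi>0$. Differentiating $N$ along a curve of slope $f^*$, on which $\Lambda$ is constant, gives the identity. Locally $N=O(\gamma^2)$ and $\nabla N=O(\gamma)$, so $N$ is also $C^1$ at $\gamma=0$. It follows that
\[
\dot H_\circlearrowright=y\dot u+\partial_yN\,(\dot y-f^*\dot u).
\]
By (A2) the last term is zero if $\gamma\dot u\le0$ and negative otherwise. Finally, for bounded $u$ and large $|y|$, (A1) and Gronwall's inequality give $1+|\omega_\Phi(s,y,u)|\ge e^{-C_0}(1+|y|)$ for $|s-u|\le1$, with a constant $C_0$. This proves the last assertion.
\end{IEEEproof}

\begin{example}
The Dahl model \cite{Dahl} with exponent $p\ge1$ has $f_1=\rho(1-y/F_c)^p$ and $f_2=\rho(1+y/F_c)^p$ on $J=[-F_c,F_c]$. It satisfies (A1)--(A4) with $f_{an}=0$, $\delta=\rho$ and $\alpha=p\rho/F_c$. \hfill$\triangle$
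\end{example}

\section{Undamped linear system with CW Duhem hysteresis}\label{secloop}

System \eqref{loop} is a locally Lipschitz differential equation for $(q,\dot q,y)\in\R^{2n}\times J$. We always assume that $\mathbf P$ is minimal. Equivalently, the $\omega_j$ are distinct and the $\beta_j$ in \eqref{cj} are nonzero. We choose the signs of the modes so that $\beta_j>0$, and we put
\[
G_0=b^TK^{-1}b,\qquad c=\sum_jc_j=\frac{G_0}{1+\rho G_0},\qquad \lambda_j=\alpha\delta c_j,\qquad \lambda_0=\alpha(1-\delta c)>0 .
\]
The index $j$ always ranges over $1,\dots,n$. The following conditions are used where indicated.
\begin{itemize}
\item[(P1)] $\omega_1,\dots,\omega_n$ are rationally independent.
\item[(P2)] $(c_1,\dots,c_n)$ is regular in the sense of Definition \ref{reg}.
\item[(P3)] $\delta\big(c+\min\{\frac12\max_jc_j,\ \frac13c\}\big)<1$.
\end{itemize}
Condition (P3) holds if $\delta c<3/4$, that is, if
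\begin{equation}\label{simple}
(\rho-4\sigma)\,G_0<3 .
\end{equation}

Write $q=\sum_jq_j\varphi_j$ and $z=y-\rho u$, so that $\ddot q_j+\omega_j^2q_j=-\beta_jz$. We use the linear coordinates $(\zeta,z)\in\mathbb C^n\times\R$, where
\begin{equation}\label{zeta}
\zeta_j=\beta_j(\dot q_j-\ii\ddot q_j/\omega_j)=\beta_j\dot q_j+\ii\omega_j(\beta_jq_j+c_jz).
\end{equation}
Let $v=\sum_j\operatorname{Re}\zeta_j$ and $w=\sum_j\operatorname{Im}\zeta_j/\omega_j$. Then $\dot u=v$ and $u=w-cz$, and \eqref{loop} becomes
\begin{equation}\label{modal}
\dot\zeta_j=\ii\omega_j\zeta_j+\ii\omega_jc_j\dot z,\qquad \dot z=\Big(\frac{f_1+f_2}2-\rho\Big)v-\frac{f_2-f_1}2\,|v| .
\end{equation}
The coefficients of $v$ and $|v|$ vanish at the origin. By (A2), the linear part of $(f_2-f_1)/2$ is $\alpha(y-\sigma u)=\lambda_0z+\alpha\delta w$. Hence the leading part of $\dot z$ is
\begin{equation}\label{Q}
Q(\zeta,z)=(\kappa_0z+\kappa_1w)\,v-(\lambda_0z+\alpha\delta w)\,|v|,
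\end{equation}
with real constants $\kappa_0,\kappa_1$.

The equilibria form the line $\zeta=0$, on which $u=-G_0y$. A solution with $v\equiv0$ is an equilibrium. Indeed, $\dot z\equiv0$ then gives $\sum_j\operatorname{Re}(\zeta_j(0)e^{\ii\omega_jt})\equiv0$, so $\zeta=0$.

We also use the energy of the differentiated system, in the spirit of Krej\v c\'\i's second order energy inequality \cite{Kre}:
\[
W=\tfrac12\big(\ddot q^TM\ddot q+\dot q^TK\dot q+f_1v_+^2+f_2v_-^2\big).
\]
It is positive off the equilibria, and $v^2\le2G_0W$. Differentiating \eqref{loop} gives the identity
\begin{equation}\label{Wdot}
\dot W=\tfrac12(\partial_uf_1+f_1\partial_yf_1)\,v_+^3+\tfrac12(\partial_uf_2+f_2\partial_yf_2)\,v_-^3 .
\end{equation}

\begin{proposition}\label{conv}
Every nonconstant solution of \eqref{loop} exists for all $t\ge0$ and tends to the origin.
\end{proposition}

\begin{IEEEproof}
By Lemma \ref{stor}, $V=\frac12\dot q^TM\dot q+\frac12q^TKq+H_\circlearrowright$ is proper and nonincreasing, so solutions are bounded. Consider a complete orbit in the limit set of a solution. Along it $V$ is constant, so $\gamma v\le0$ and $\dot\gamma=(f^*-f_{an}')v$. Thus $\gamma^2$ is nonincreasing, and by (A3) neither $\gamma$ nor $v$ changes sign. Hence $u$ and $\gamma$ are monotone in the same direction. By Barbalat's lemma $v\to0$ as $t\to\pm\infty$, so the orbit approaches the equilibria in both time directions. On the equilibria $\gamma=-u/G_0-f_{an}(u)$ is strictly decreasing in $u$. This forces $v\equiv0$, so the limit set consists of equilibria.

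Along the line of equilibria, Lemma \ref{stor} gives $\mathrm dV/\mathrm dy=(1+G_0f^*)\partial_yN$, which is nonzero for $y\ne0$. The limit set is connected and $V$ is constant on it, so it is one point.

By \eqref{Wdot}, $|\dot W|\le C|v|W$ along the solution. Since $W(0)>0$ and $W\to0$, we get $\int_0^\infty|v|\dd t=\infty$. Suppose that the limit is not the origin. Then $f_1\ne f_2$ there; let $\bar f$ be the mean of these two values. For large $t$, the derivative $(f_1-\bar f)v_++(f_2-\bar f)v_-$ of the bounded function $y-\bar fu$ has a fixed sign, and its modulus is at least a positive multiple of $|v|$. This contradicts $\int_0^\infty|v|\dd t=\infty$.
\end{IEEEproof}

Next we show that the displacement along the line of equilibria decays faster than the vibration.

\begin{proposition}\label{rate}
Assume (P1) and (P3). For every nonconstant solution,
\[
0<\liminf_{t\to\infty}t|\zeta(t)|\le\limsup_{t\to\infty}t|\zeta(t)|<\infty,\qquad\lim_{t\to\infty}tz(t)=0 .
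\]
\end{proposition}

\begin{IEEEproof}
Let $\|\zeta\|^2=\sum_j|\zeta_j|^2/c_j$ and $r=\sqrt{2W}$. By \eqref{zeta} and Proposition \ref{conv},
\[
r^2=\|\zeta\|^2+(f_1-\rho)v_+^2+(f_2-\rho)v_-^2=(1+o(1))\|\zeta\|^2 .
\]
From \eqref{modal}--\eqref{Wdot} we obtain
\begin{equation}\label{local}
\dot W=\tfrac12\kappa_1v^3-\tfrac12\alpha\delta|v|^3+o(r^3),\qquad \dot z=Q(\zeta,z)+o\big((|z|+r)r\big).
\end{equation}
On the torus $\zeta_j=a_je^{\ii\theta_j}$, the functions $|v|$ and $|v|^3$ have means $m(a)$ and $\Psi(a)$. The functions $v$, $v^3$, $wv$ and $w|v|$ have mean zero. Fix a small $\eta>0$. By (P1) there is $T$ such that, along every orbit $(e^{\ii\omega_js}\zeta_j)_j$ with $\|\zeta\|=1$, the averages of these six functions over $s\in[0,T]$ are within $\eta$ of their means.

Let $r_l=r(lT)$, $z_l=z(lT)$ and $\hat a_l=(|\zeta_j(lT)|)_j/\|\zeta(lT)\|$. Since $\dot z=O((|z|+r)r)=o(r)$, we have, uniformly for $s\in[0,T]$ as $l\to\infty$,
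\[
\zeta_j(lT+s)=e^{\ii\omega_js}\zeta_j(lT)+o(r_l),\qquad z(lT+s)=z_l+o(|z_l|+r_l).
\]
Integrating \eqref{local} we obtain, for all large $l$,
\begin{align}
r_{l+1}&=r_l-Tr_l^2\big(\tfrac12\alpha\delta\Psi(\hat a_l)+O(\eta)\big),\label{rr}\\
z_{l+1}&=z_l-Tr_l\lambda_0m(\hat a_l)z_l+O(\eta)\,Tr_l(|z_l|+r_l),\label{zz}
\end{align}
with implied constants independent of $\eta$ and $T$. By \eqref{rr}, for small $\eta$ the increments of $1/r_l$ eventually lie between two positive constants. This proves the bounds on $t|\zeta|$, and shows that $\sum_lr_l=\infty$.

If $\|a\|=1$, then $\sum_ja_j^2\le\max_jc_j$ and $(\sum_ja_j)^2\le c$. Lemma \ref{mom} therefore gives
\[
\tfrac12\alpha\delta\Psi(a)\le\mu\,m(a),\qquad\mu=\alpha\delta\min\{\tfrac12\max_jc_j,\ \tfrac13c\},
\]
and (P3) says that $\mu<\lambda_0$. Let $\mu_0=\frac12(\lambda_0-\mu)\min_{\|a\|=1}m(a)>0$ and $\xi_l=|z_l|/r_l$. For small $\eta$ and large $l$, \eqref{rr} and \eqref{zz} yield
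\[
\xi_{l+1}\le(1-\mu_0Tr_l)\,\xi_l+C\eta\,Tr_l,
\]
with $C$ independent of $\eta$ and $T$. Hence $\limsup_{t\to\infty}|z|/r\le C\eta/\mu_0$. As $\eta$ is arbitrary, $z=o(r)=o(1/t)$.
\end{IEEEproof}

\section{Mode selection}\label{secmain}

\subsection{The averaged system}
In view of Proposition \ref{rate} we introduce
\[
\tau=\log t,\qquad Y_j=te^{-\ii\omega_jt}\zeta_j,\qquad Z=tz,\qquad a_j=|Y_j|,\qquad X=(Y,Z).
\]
With a prime for $\mathrm d/\mathrm d\tau$, system \eqref{modal} becomes
\begin{equation}\label{resc}
X'=F(X,\omega e^\tau)+\mathcal R(X,\tau),
\end{equation}
where
\[
F(X,\theta)=X+Q\big((e^{\ii\theta_j}Y_j)_j,Z\big)\,\big((\ii\omega_jc_je^{-\ii\theta_j})_j,\,1\big).
\]
For a $C^1$ function $f$ with $f(0)=0$, $tf(x/t)$ tends to its linear part in $C^1$ on bounded sets. We apply this to the two coefficients in \eqref{modal}. It shows that, on bounded sets, $\mathcal R(\cdot,\tau)$ and its Lipschitz constant tend to zero as $\tau\to\infty$.

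To compute $\E F$, shift $\theta$ so that $Y_j=a_j\ge0$. Then $v=S$ and $w=\sum_la_l\sin\theta_l/\omega_l$. The functions $wv$ and $|v|$ are unchanged when $\pi$ is added to all angles, so they are orthogonal to $e^{-\ii\theta_j}$. Next, $\E[e^{-\ii\theta_j}v]=a_j/2$. The reflections $\theta_l\mapsto-\theta_l$ give $\E[e^{-\ii\theta_j}w|v|]=-\ii a_jm_j/\omega_j$. The averaged system $X'=\E F(X,\cdot)$ is therefore
\begin{equation}\label{avg}
Y_j'=\big(1-\lambda_jm_j(a)+\tfrac\ii2\kappa_0\omega_jc_jZ\big)Y_j,\qquad Z'=\big(1-\lambda_0m(a)\big)Z .
\end{equation}
Its vector field is locally Lipschitz, and $C^1$ where $Y\ne0$. The amplitudes $a_j$ obey \eqref{amp}.

\begin{lemma}\label{aver}
Assume (P1). Consider the solutions of \eqref{resc} and \eqref{avg} with the same value $X_0$ at time $\tau_0$. Their maximal distance on $[\tau_0,\tau_0+1]$ tends to zero as $\tau_0\to\infty$, uniformly for bounded $X_0$.
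\end{lemma}

\begin{IEEEproof}
The solutions $\bar X$ of \eqref{avg} in question are uniformly bounded and uniformly Lipschitz. We approximate them by step functions with values in a fixed finite set and apply \eqref{weyl}. This shows that $\int_{\tau_0}^{\tau_0+s}\big(F(\bar X,\omega e^\tau)-\E F(\bar X,\cdot)\big)\dd\tau\to0$, uniformly in $X_0$ and $s\in[0,1]$. Gronwall's inequality completes the proof.
\end{IEEEproof}

To show that unstable equilibria attract only a null set, we need the approximation to hold for differences of solutions as well, although $F$ is not differentiable.

\begin{lemma}\label{null}
Assume (P1). Let $a^*\ne0$ be an equilibrium of \eqref{amp} such that the Jacobian of \eqref{avg} at $(a^*,0)$ has a positive eigenvalue. Then the initial conditions of \eqref{loop} for which $(a,Z)\to(a^*,0)$ form a set of measure zero.
\end{lemma}

\begin{IEEEproof}
Let $I$ be the support of $a^*$. We use the coordinates $x=(p,\psi)$, where
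\[
p=\big((a_j-a_j^*)_{j\in I},\,(Y_j)_{j\notin I},\,Z\big)
\]
and $\psi\in\R^I$ is a lift of $(\arg Y_j)_{j\in I}$. In these coordinates the field \eqref{avg} is independent of $\psi$ and vanishes at $p=0$. Its Jacobian $A$ at $(0,\psi)$ is thus independent of $\psi$, and the $\psi$-directions lie in $\ker A$. Let $\Pi_l$ be the solution map of \eqref{resc} from $\tau=l$ to $\tau=l+1$.

\emph{Claim.} For every $\varepsilon>0$ there are $\eta>0$ and $l_0$ such that $\Pi_l-e^A$ is $\varepsilon$-Lipschitz on $D=\{|p|\le\eta\}$ for all $l\ge l_0$.

The map $\Pi_l-e^A$ is periodic in $\psi$, and $D$ is convex. By compactness it suffices to prove the bound, for large $l$, in a neighbourhood of each point $x^*=(0,\psi^*)$. Near $x^*$ we have $F=F_0+F_1|v|$, where $F_0$, $F_1$ and $v$ are smooth in $(x,\theta)$. The function $v^*=v(x^*,\cdot)$ is a nonconstant trigonometric polynomial, so its level sets are closed and null. Let $A(\theta)=D_xF(x^*,\theta)$ where $v^*\ne0$, and $A(\theta)=0$ elsewhere. This function is Riemann integrable, and its mean is $A$ by dominated convergence.

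Let $d>0$ be small. By Lemma \ref{aver}, for large $l$ all solutions that start at time $l$ in a fixed small neighbourhood of $x^*$ stay within distance $d$ of $x^*$ until time $l+1$. If $|v^*(\theta)|>Cd$, with $C$ a suitable constant independent of $d$, then $v(\cdot,\theta)$ has no zero in that ball. Hence the difference $\Delta$ of two such solutions satisfies
\[
|\Delta'-A(\omega e^\tau)\Delta|\le C'\big(d+\mathbf 1_{\{|v^*|\le Cd\}}(\omega e^\tau)+o(1)\big)|\Delta| .
\]
By \eqref{weyl}, the integral of the bracket over $[l,l+1]$ tends to $d+\E\mathbf 1_{\{|v^*|\le Cd\}}$, which tends to zero with $d$. The transition matrix of $\Delta'=A(\omega e^\tau)\Delta$ over $[l,l+1]$ tends to $e^A$, by the argument of Lemma \ref{aver}. Gronwall's inequality now proves the claim.

We finish with the standard cone argument. Split the space as $E^+\oplus E^0$, according to the eigenvalues of $A$ with positive and with nonpositive real part. Choose norms and numbers $1<\nu_0<\nu_1$ such that $e^A$ expands by at least $\nu_1$ on $E^+$ and by at most $\nu_0$ on $E^0$. We use the maximum of the two norms, and take $\varepsilon<(\nu_1-\nu_0)/2$ in the claim.

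For $l\ge l_0$, let $\mathcal S_l$ be the set of states at time $l$ whose solutions lie in $D$ at all integer times from $l$ on. Suppose that two points of $\mathcal S_l$ have a difference with $|\Delta^+|>|\Delta^0|$. This inequality then persists, and $|\Delta^+|$ grows by a factor of at least $\nu_1-\varepsilon>1$ at each step. But $\Delta^+$ is bounded, because $p$ is bounded on $D$ and the $\psi$-directions lie in $E^0$. Hence $\mathcal S_l$ is a Lipschitz graph over a subset of $E^0$. As $E^+\ne\{0\}$, it has measure zero.

Every solution with $(a,Z)\to(a^*,0)$ passes through some $\mathcal S_l$ at time $l$. The solution maps of \eqref{loop} are locally bi-Lipschitz, so the initial conditions of these solutions lie in a countable union of null sets.
\end{IEEEproof}

\subsection{The main result}
We say that a solution \emph{selects mode $k$} if, as $t\to\infty$,
\begin{equation}\label{select}
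\left.\begin{aligned}
q(t)&=\frac{L_k}t\sin(\omega_kt+\vartheta(t))\,\varphi_k+o(1/t),\\
\dot q(t)&=\frac{L_k\omega_k}t\cos(\omega_kt+\vartheta(t))\,\varphi_k+o(1/t),\\
y(t)&=\rho u(t)+o(1/t),
\end{aligned}\right\}\qquad L_k=\frac{3\pi\omega_k}{2\alpha\delta\beta_k^3},
\end{equation}
for some function $\vartheta$ with $\sup_{t\le s\le2t}|\vartheta(s)-\vartheta(t)|\to0$. Let $O_k\subset\R^{2n}\times J$ be the set of initial conditions whose solutions select mode $k$.

\begin{theorem}\label{main}
Consider the interconnection \eqref{loop} of a minimal plant and a Duhem operator satisfying (A1)--(A4), and assume (P1)--(P3). Then the following statements hold.
\begin{enumerate}
\item For every nonconstant solution, $(t|\zeta_j(t)|)_j$ converges to one of the at most countably many nonzero equilibria of \eqref{amp}.
\item Almost every initial condition belongs to one of the sets $O_k$.
\item If $c_k<\frac32\min_jc_j$, then $O_k$ is nonempty and open in $\R^{2n}\times J$. Otherwise $O_k$ has measure zero.
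\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Proposition \ref{rate}, along a nonconstant solution $Z\to0$, and $a(\tau)$ is eventually bounded and bounded away from zero. By Lemma \ref{aver}, $a(\tau)$ is an asymptotic pseudotrajectory of \eqref{amp}. This means that, on time intervals of any fixed length, its distance from the solution of \eqref{amp} with the same starting value tends to zero.

We use the following result \cite[Theorem 5.7 and Proposition 6.4]{Ben}. Suppose that a semiflow has a compact set of equilibria and a continuous Lyapunov function that decreases strictly off this set, and that its values on this set have empty interior. Then the limit set of every precompact asymptotic pseudotrajectory consists of equilibria. By (P2) the equilibria of \eqref{amp} are countable, so this applies to $\mathcal E$. The limit set of $a(\tau)$ is connected and countable, so it is a single equilibrium $a^*\ne0$. This proves 1).

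Let $a^{(k)}$ be the equilibrium with support $\{k\}$. Its nonzero entry is $3\pi/(2\lambda_k)=L_k\omega_k\beta_k$. If $(a,Z)\to(a^{(k)},0)$, then \eqref{zeta} gives \eqref{select} with $\vartheta=\arg Y_k$. The condition on $\vartheta$ follows from Lemma \ref{aver}, because the circle $\{a=a^{(k)},Z=0\}$ consists of equilibria of \eqref{avg}. Conversely, \eqref{select} implies this convergence. Thus $O_k$ is exactly the set on which $(a,Z)\to(a^{(k)},0)$.

If $a^*$ has two or more nonzero entries, the perturbations of these amplitudes form an invariant subspace for the Jacobian of \eqref{avg}. By Proposition \ref{equil} it carries a positive eigenvalue. If $a^*=a^{(k)}$ and $c_k>\frac32c_j$ for some $j$, the equation for $Y_j$ gives the eigenvalue $1-3c_j/(2c_k)>0$. By Lemma \ref{null}, each of these countably many equilibria is the limit only for a null set of initial conditions. The constant solutions also form a null set, and (P2) excludes $c_k=\frac32\min_jc_j$. This proves 2) and the second part of 3).

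Now let $c_k<\frac32\min_jc_j$. Under \eqref{avg} the pair $(a,Z)$ obeys a closed system. By Proposition \ref{equil}, its Jacobian at $(a^{(k)},0)$ is diagonal, with entries
\begin{equation}\label{eig}
-1,\qquad 1-\frac{3c_j}{2c_k}\quad(j\ne k),\qquad 1-\frac{3(1-\delta c)}{\delta c_k}.
\end{equation}
They are all negative, the last one by (P3). So on a small ball $U$ around $(a^{(k)},0)$, open in $[0,\infty)^n\times\R$, the time-one map reduces the distance to the centre by a factor $\nu<1$.

For a solution of \eqref{resc}, let $d_l$ be the distance of $(a,Z)$ from the centre at $\tau=l$. Lemma \ref{aver} gives $d_{l+1}\le\nu d_l+\varepsilon_l$ whenever $(a,Z)(l)\in U$, where $\varepsilon_l\to0$ does not depend on the solution. Hence there is $l_0$ such that a solution selects mode $k$ if and only if $(a,Z)(l)\in U$ for some integer $l\ge l_0$. By continuous dependence, $O_k$ is open.

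Finally, prescribe $X(l)=(a^{(k)},0)$ for a large $l$. The corresponding state of \eqref{loop} is close to the origin, so its $y$-component is in $J$. The forward solution from it satisfies $(a,Z)\to(a^{(k)},0)$. The limits of $t|\zeta_j|$ and $tz$ are unaffected by a shift of time, so this state belongs to $O_k$.
\end{IEEEproof}

The next result shows that neither (P3) nor (P1) can be omitted from Theorem \ref{main}. For $n=1$ it shows that (P3) is sharp, apart from the case of equality.

\begin{proposition}\label{sharp}
Let $\mathbf P$ be minimal and assume (A1)--(A4).
\begin{enumerate}
\item If (P1) holds and $\delta(c+c_k/3)>1$, then $O_k$ has measure zero.
\item If $\omega_j=3\omega_k$ for some $j$, then $O_k$ is empty.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
In case 1) the last eigenvalue in \eqref{eig} is positive, and Lemma \ref{null} applies.

In case 2), suppose that a solution selects mode $k$. Put $\theta=\omega_kt+\vartheta(t)$ and $\bar a=3\pi/(2\lambda_k)$. Equation \eqref{resc}, which does not depend on (P1), gives
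\[
Y_j'=3\ii c_j\bar a^2e^{3\ii\vartheta}\,e^{-3\ii\theta}\sin\theta\,\big(\kappa_1\cos\theta-\alpha\delta|\cos\theta|\big)+o(1).
\]
The mean of $e^{-3\ii\theta}\sin\theta\cos\theta$ is zero, and that of $e^{-3\ii\theta}\sin\theta|\cos\theta|$ is $-2\ii/(5\pi)$. Since $\vartheta$ is asymptotically constant on $[t,2t]$, it follows that $|Y_j(\tau+\log2)-Y_j(\tau)|$ has a positive limit. This contradicts $Y_j\to0$.
\end{IEEEproof}

\section{Controller design and an example}\label{secdesign}

Condition (P3) can be enforced without a model of the plant. Suppose that a control force $-k_pbu$ is applied at the hysteretic element. This replaces $K$ by $K+k_pbb^T$, and $G_0$ by $G_0/(1+k_pG_0)<1/k_p$. By \eqref{simple}, every gain $k_p\ge\rho/3$ gives (P3). The residual vibration can then be predicted as follows.
\begin{enumerate}
\item Choose $k_p\ge\rho/3$ and compute $\omega_j$, $\beta_j$ and $c_j$ for the pair $(M,K+(k_p+\rho)bb^T)$.
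\item Verify (P1) and (P2). For $n=2$ they say that $\omega_2/\omega_1$ is irrational and $c_2/c_1\notin\{2/3,3/2\}$.
\item List the modes with $c_k<\frac32\min_jc_j$. If there is only one, it is selected from almost every initial condition.
\end{enumerate}
These steps use no parameter of $\Phi$ other than $\rho$. The product $\alpha\delta$ is needed only for the amplitude $L_k$.

\begin{example}
Consider two unit masses joined by a spring of stiffness $k_s>0$, with no controller:
\[
M=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad K=\begin{bmatrix}\frac12+k_s&-k_s\\-k_s&1+k_s\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Let $\Phi$ be the Dahl model with $p=1$ and $\rho=F_c=\frac12$, so that $\alpha=1$ and $\delta=\frac12$. Then
\[
\omega_1=1,\qquad\omega_2=\sqrt{1+2k_s},\qquad\varphi_{1,2}=\tfrac1{\sqrt2}[1\ \ {\pm1}]^T,\qquad c_j=\frac1{2\omega_j^2}.
\]
Condition (P3) holds because $\delta c<\frac12$. Assume that $\omega_2$ is irrational and $k_s\ne\frac14$. The two candidate profiles are
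\[
\frac{6\pi}t\sin(t+\vartheta(t))\begin{bmatrix}1\\1\end{bmatrix}\qquad\text{and}\qquad\frac{6\pi\omega_2}t\sin(\omega_2t+\vartheta(t))\begin{bmatrix}1\\-1\end{bmatrix}.
\]
For $k_s<\frac14$, each is selected on a nonempty open set, and the two sets together have full measure. For $k_s>\frac14$, almost every solution follows the second profile, so the higher mode outlasts the fundamental one. \hfill$\triangle$
\end{example}

\section{Conclusions}
For a generic undamped plant and a nondegenerate CW Duhem operator obeying the stiffness bound (P3), almost every free motion ends in one mode, with an explicit amplitude of order $1/t$. The modes that occur with positive measure are those whose compliance is less than $3/2$ times the smallest one. This constant is the ratio $m_j/m_k$ of the averaged damping factors of a weak mode $j$ and a dominant mode $k$. For resonant plants, and for hysteresis stiffer than (P3) allows, Proposition \ref{sharp} shows that this description can fail. We have not determined the asymptotic profiles in those cases.

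\begin{thebibliography}{99}
\bibitem{OAJ} R. Ouyang, V. Andrieu and B. Jayawardhana, ``On the characterization of the Duhem hysteresis operator with clockwise input-output dynamics,'' arXiv:1201.2035, 2012.
\bibitem{OJ} R. Ouyang and B. Jayawardhana, ``Stability analysis and controller design for a linear system with Duhem hysteresis nonlinearity,'' arXiv:1206.3065, 2012.
\bibitem{IMR} F. Ikhouane, V. Ma\~nosa and J. Rodellar, ``Dynamic properties of the hysteretic Bouc--Wen model,'' \emph{Systems \& Control Letters}, vol. 56, pp. 197--205, 2007.
\bibitem{MM} M. Milehins and D. B. Marghitu, ``Asymptotic behavior of an unforced Duhem-type hysteretic oscillator,'' arXiv:2601.01951, 2026.
\bibitem{Dahl} P. R. Dahl, ``Solid friction damping of mechanical vibrations,'' \emph{AIAA Journal}, vol. 14, pp. 1675--1682, 1976.
\bibitem{Rud} M. Ruderman, ``Energy dissipation and hysteresis cycles in pre-sliding transients of kinetic friction,'' \emph{Applications of Mathematics}, vol. 68, pp. 845--860, 2023.
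\bibitem{GC} B. Goswami and A. Chatterjee, ``Semi-implicit integration and data-driven model order reduction in structural dynamics with hysteresis,'' arXiv:2209.08765, 2022.
\bibitem{GGH} M. Ghisi, M. Gobbino and A. Haraux, ``Quantization of energy and weakly turbulent profiles of the solutions to some damped second order evolution equations,'' arXiv:1701.08604, 2017.
\bibitem{vdP} B. van der Pol, ``On oscillation hysteresis in a triode generator with two degrees of freedom,'' \emph{Philosophical Magazine}, vol. 43, pp. 700--719, 1922.
\bibitem{Lamb} W. E. Lamb, Jr., ``Theory of an optical maser,'' \emph{Physical Review}, vol. 134, pp. A1429--A1450, 1964.
\bibitem{Kre} P. Krej\v c\'\i, \emph{Hysteresis, Convexity and Dissipation in Hyperbolic Equations}. Tokyo: Gakk\=otosho, 1996.
\bibitem{Ben} M. Bena\"\i m, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Mathematics, vol. 1709. Springer, 1999, pp. 1--68.
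\end{thebibliography}

\end{document}
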